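\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\wtb}{\widetilde{b}}
\newcommand{\wtT}{\widetilde{T}}
\newcommand{\nrm}{\|\wtT_n^{-1}\|_{\infty}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact infinity norm of the inverse of symmetric, tridiagonal near Toeplitz matrices with diagonally dominant Toeplitz part and arbitrary real diagonal corners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study invertible real matrices obtained from $\mathrm{tridiag}(-1,b,-1)$ by replacing the first and the last diagonal entry with two arbitrary numbers. For every $|b|\ge2$, we give the infinity norm of the inverse in closed form. It is attained in the first row, in the last row, or in one further row whose index is explicit. This turns the upper bounds of Kurmanbek, Erlangga and Amanbek, which require equal corners, into exact values, and removes that requirement. The formulas come from an identity for all invertible real tridiagonal matrices with negative sub- and superdiagonal. If the interior rows have nonnegative sums, it says that the norm is attained in the first row, in the last row, or on the vector of signs of the diagonal of the inverse. For $b=2$ and equal corners, we also show that the smallest possible norm is asymptotic to $0.0743\ldots\,n^2$, against $n^2/8$ when the corners exceed $1$. For each fixed $|b|<2$, we obtain an asymptotic formula for the norm as $n\to\infty$, uniformly in the corners.
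\end{abstract}

\section{Introduction}

Near-Toeplitz matrices arise when a differential equation with constant coefficients is discretized together with its boundary conditions. Following the motivation in \cite{KEA1,KEA2}, take
\[
  -\frac{d^2u}{dx^2}+cu=f(u),\qquad x\in(0,L),
\]
with a homogeneous Robin condition at each end. Central differences with step $h$ give a system $\wtT_n\mathbf u=h^2f(\mathbf u)$ with a tridiagonal matrix $\wtT_n$. If $f$ has Lipschitz constant $L_c$, the iterates $\mathbf u^{k+1}=h^2\wtT_n^{-1}f(\mathbf u^k)$ obey
\begin{equation}\label{eq:fp}
  \|\mathbf u^{k+1}-\mathbf u^k\|_\infty\le h^2L_c\,\nrm\,\|\mathbf u^k-\mathbf u^{k-1}\|_\infty .
\end{equation}
The contraction factor is therefore governed by $\nrm$.

Entries of inverses of tridiagonal and near-Toeplitz matrices are known explicitly; see, for example, \cite{Dow,Usmani,YC}. For strictly diagonally dominant matrices, the norm of the inverse is bounded in \cite{Varah}. For any given tridiagonal matrix, it can be computed in $O(n)$ operations \cite{Higham,Dhillon,Hargreaves}. These algorithms return a number, and they do not express the norm in terms of $n$ and the boundary data.

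The matrix studied here is
\begin{equation}\label{eq:T}
  \wtT_n=\begin{bmatrix}
    \wtb_1&-1&&&\\
    -1&b&\ddots&&\\
    &\ddots&\ddots&\ddots&\\
    &&\ddots&b&-1\\
    &&&-1&\wtb_2
  \end{bmatrix},\qquad n\ge4,\quad b,\wtb_1,\wtb_2\in\mathbb R .
\end{equation}
In the example above, $b=2+ch^2$, and each corner $\wtb_\nu$ is set by one boundary condition.

Kurmanbek, Erlangga and Amanbek treated equal corners $\wtb_1=\wtb_2=\wtb$. They proved upper bounds for $\nrm$ when $|b|>2$ in \cite{KEA1}, and when $|b|=2$ in \cite[Theorems 3.4 and 4.3]{KEA2}. The latter bounds are split into five ranges of $\wtb$. Both papers leave open the improvement of the bounds, and we know of no later improvement. The difficulty is that the inverse can have entries of both signs, so that its row sums no longer determine its norm. The idea of following the sign changes of the two factors of the inverse is proposed in \cite[Section 3.3]{KEA1} and used in \cite{KEA2}, where the rows are estimated range by range. We use the same factors. The new ingredient is a maximum principle, Lemma~\ref{lem:max}, which fixes the whole sign pattern of a maximizing interior row in advance.

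Our objective is to replace the bounds by the exact value of $\nrm$, for all $|b|\ge2$ and all real $\wtb_1,\wtb_2$ such that $\wtT_n$ is invertible. This is done in Theorems~\ref{thm:two}, \ref{thm:big} and~\ref{thm:neg}. Theorem~\ref{thm:equal} gives the result in the setting and notation of \cite{KEA2}. For $|b|<2$, our formula (Theorem~\ref{thm:osc}) is asymptotic only.

Section~\ref{sec:pre} contains the maximum principle, which needs neither symmetry nor constant coefficients. Sections~\ref{sec:two}, \ref{sec:big} and~\ref{sec:neg} treat $b=2$, $b>2$ and $b\le-2$, and Section~\ref{sec:osc} treats $|b|<2$. Examples are given in Section~\ref{sec:num}.

\section{Preliminary results}\label{sec:pre}

We first work with a general real tridiagonal matrix $A$ of order $n$, given by
\begin{equation}\label{eq:A}
  (Ax)_i=-a_ix_{i-1}+d_ix_i-c_ix_{i+1},\qquad a_1=c_n=0,\quad a_2,\dots,a_n,c_1,\dots,c_{n-1}>0 .
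\end{equation}
Row $i$ is called \emph{dominant} if $d_i\ge a_i+c_i$. Define $\phi,\psi\in\mathbb R^n$ by
\[
  \phi_1=1,\quad (A\phi)_i=0\ \ (i<n),\qquad\qquad \psi_n=1,\quad (A\psi)_i=0\ \ (i>1),
\]
and put $\mu_1=1$, $\mu_{i+1}=\mu_ic_i/a_{i+1}$. When $A$ is invertible, we write
\[
  A^{-1}=[g_{ij}],\qquad \rho_i=\sum_{j=1}^n g_{ij},\qquad r_i=\sum_{j=1}^n|g_{ij}|,
\]
so that $\|A^{-1}\|_\infty=\max_ir_i$. The vector of ones is $e$, the unit vectors are $e_j$, and $\sgn0=0$. The first lemma is classical (see \cite{Higham,Usmani}); we include its proof to fix the normalization.

\begin{lemma}[Inverse]\label{lem:inv}
The number $W=\mu_ic_i(\phi_{i+1}\psi_i-\phi_i\psi_{i+1})$ does not depend on $i\in\{1,\dots,n-1\}$. The matrix $A$ is invertible if and only if $W\ne0$, and then
\begin{equation}\label{eq:g}
  g_{ij}=\frac{\mu_j\,\phi_{\min(i,j)}\,\psi_{\max(i,j)}}{W}.
\end{equation}
\end{lemma}

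\begin{proof}
For $1<i<n$,
\[
  0=\phi_i(A\psi)_i-\psi_i(A\phi)_i=c_i(\phi_{i+1}\psi_i-\phi_i\psi_{i+1})-a_i(\phi_i\psi_{i-1}-\phi_{i-1}\psi_i).
\]
Since $\mu_ia_i=\mu_{i-1}c_{i-1}$, the first claim follows. Fix $j$ and let $z_i=\phi_{\min(i,j)}\psi_{\max(i,j)}$. Then $(Az)_i=0$ for $i\ne j$. The entry $(Az)_j$ equals $c_j(\phi_{j+1}\psi_j-\phi_j\psi_{j+1})$ if $j<n$, and $a_j(\phi_j\psi_{j-1}-\phi_{j-1}\psi_j)$ if $j>1$. Thus $Az=(W/\mu_j)e_j$, which gives \eqref{eq:g} when $W\neq0$. If $W=0$, the choice $j=n$ gives $A\phi=0$.
\end{proof}

\begin{lemma}[Maximum Principle]\label{lem:max}
Let $A$ in \eqref{eq:A} be invertible, let $1\le\alpha<m<\beta\le n$, and let the rows $\alpha+1,\dots,\beta-1$ be dominant. If $r_m\ge\max\{r_{m-1},r_{m+1}\}$, then $g_{mm}>0$ and
\[
  \frac{\psi_j}{\psi_m}\ge1\quad(\alpha\le j\le m),\qquad\qquad \frac{\phi_j}{\phi_m}\ge1\quad(m\le j\le\beta).
\]
\end{lemma}

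\begin{proof}
Let $\varepsilon_j=1$ if $g_{mj}>0$ and $\varepsilon_j=-1$ otherwise, and put $w=A^{-1}\varepsilon$. Then $w_m=r_m>0$ and $w_{m\pm1}\le r_{m\pm1}\le r_m$. Hence
\[
  \varepsilon_m=(Aw)_m\ge(d_m-a_m-c_m)r_m\ge0 .
\]
So $\varepsilon_m=1$, which means $g_{mm}>0$. In particular, $\phi_m\psi_m\ne0$.

Put $x=\phi/\phi_m$ and $y=\psi/\psi_m$. Lemma~\ref{lem:inv} gives $1/g_{mm}=c_m(x_{m+1}-y_{m+1})$, so $x_{m+1}>y_{m+1}$. It also gives $g_{m+1,j}=y_{m+1}g_{mj}$ for $j\le m$ and $g_{m+1,j}=x_{m+1}g_{mj}$ for $j>m$. Therefore
\[
  r_m\ge w_{m+1}=y_{m+1}\sum_{j\le m}|g_{mj}|+x_{m+1}\sum_{j>m}|g_{mj}|\ge y_{m+1}r_m ,
\]
and so $y_{m+1}\le1=y_m$. Suppose that $\alpha<j\le m$ and $y_j\ge\max\{1,y_{j+1}\}$. The equation $(Ay)_j=0$ reads
\[
  a_j(y_{j-1}-y_j)=(d_j-a_j-c_j)y_j+c_j(y_j-y_{j+1}),
\]
and its right-hand side is nonnegative. Downward induction from $j=m$ yields $y_\alpha\ge\dots\ge y_m=1$. The claim on $\phi$ follows by reversing the order of the rows and columns of $A$, which exchanges the roles of $\phi$ and $\psi$.
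\end{proof}

\begin{theorem}[General Norm Identity]\label{thm:gen}
Let $A$ in \eqref{eq:A} be invertible, and let $1=i_0<i_1<\dots<i_t=n$ be indices such that all other rows are dominant. For $1\le\nu\le t$, let $j(\nu)$ be the point of $[i_{\nu-1},i_\nu]$ nearest to $j$, and put $s^{(\nu)}_j=\sgn g_{j(\nu),j}$. Then
\[
  \|A^{-1}\|_\infty=\max\Big\{\max_{0\le\nu\le t}r_{i_\nu},\ \max_{1\le\nu\le t}\,\max_i\,(A^{-1}s^{(\nu)})_i\Big\}.
\]
In particular, if the rows $2,\dots,n-1$ are dominant, then
\begin{equation}\label{eq:three}
  \|A^{-1}\|_\infty=\max\Big\{r_1,\ r_n,\ \max_i\,(A^{-1}s)_i\Big\},\qquad s_j=\sgn g_{jj}.
\end{equation}
\end{theorem}

\begin{proof}
No term on the right exceeds the norm. Let $r_m=\|A^{-1}\|_\infty$. If $m$ is one of the $i_\nu$, we are done. Otherwise $i_{\nu-1}<m<i_\nu$ for some $\nu$, and Lemma~\ref{lem:max} applies with $\alpha=i_{\nu-1}$ and $\beta=i_\nu$. For $j\le m$ we have $j(\nu)=\max(j,\alpha)\le m$, so $g_{j(\nu),j}=(\psi_{j(\nu)}/\psi_m)g_{mj}$. For $j\ge m$ we have likewise $g_{j(\nu),j}=(\phi_{j(\nu)}/\phi_m)g_{mj}$. Both factors are positive. Thus $s^{(\nu)}_j=\sgn g_{mj}$ for all $j$, and $(A^{-1}s^{(\nu)})_m=r_m$.
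\end{proof}

If $A^{-1}$ is positive, then $s=e$, and \eqref{eq:three} is the familiar identity $\|A^{-1}\|_\infty=\|A^{-1}e\|_\infty$ for $M$-matrices.

From now on $A=\wtT_n$. Then $\mu_j=1$ for all $j$, and $\phi_{j+1}$ is the leading principal minor of order $j<n$. Hence
\begin{equation}\label{eq:W}
  W=\wtb_2\phi_n-\phi_{n-1}=\det\wtT_n .
\end{equation}
Let $b\ge2$. Define $k_1$ as the least $k\in\{1,\dots,n-1\}$ with $\phi_{k+1}\le0$, and put $k_1=0$ if there is none. If $k_1\ge1$, the recurrence $\phi_{j+1}-\phi_j=(b-2)\phi_j+(\phi_j-\phi_{j-1})$ shows by induction that
\begin{equation}\label{eq:signs}
  \phi_1,\dots,\phi_{k_1}>0\ge\phi_{k_1+1}>\dots>\phi_n .
\end{equation}
Define $k_2$ in the same way from the sequence $\psi_n,\psi_{n-1},\dots,\psi_1$. Finally, put
\begin{equation}\label{eq:v}
\begin{gathered}
  K_1=\sum_{j\le k_1}\phi_j,\qquad K_2=\sum_{j>n-k_2}\psi_j,\qquad I=\{i\in\mathbb Z:k_1<i\le n-k_2\},\\
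  v_i=\rho_i-\frac{2(K_1\psi_i+K_2\phi_i)}{W}.
\end{gathered}
\end{equation}
The set $I$ may be empty.

\begin{lemma}[Reduction]\label{lem:red}
Let $b\ge2$ and let $\wtT_n$ be invertible.
\begin{enumerate}
\item[(i)] $r_1=\big|\sum_j\psi_j-2K_2\big|/|W|$ and $r_n=\big|\sum_j\phi_j-2K_1\big|/|W|$.
\item[(ii)] $v_i\le r_i$ for all $i\in I$.
\item[(iii)] Suppose that $\nrm>\max\{r_1,r_n\}$, and let $m_0$ be the least index with $r_{m_0}=\nrm$. Then $m_0\in I$, $v_{m_0}=\nrm$, $v_{m_0-1}<v_{m_0}$ and $v_{m_0+1}\le v_{m_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first and last rows of the inverse are $\psi^T/W$ and $\phi^T/W$. So (i) follows from \eqref{eq:signs} and its analogue for $\psi$.

Suppose that $I\neq\emptyset$, and let $\varepsilon_j=1$ for $j\in I$ and $\varepsilon_j=-1$ otherwise. For every row index $i$ with $k_1\le i\le n+1-k_2$, formula \eqref{eq:g} gives
\begin{equation}\label{eq:vle}
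  v_i=\rho_i-2\sum_{j\le k_1}g_{ij}-2\sum_{j>n-k_2}g_{ij}=\sum_jg_{ij}\varepsilon_j\le r_i .
\end{equation}
This proves (ii).

For (iii), write $m=m_0$ and apply Lemma~\ref{lem:max} with $\alpha=1$, $\beta=n$. If $m\le k_1$, then $\phi_{k_1+1}/\phi_m\le0$, contrary to that lemma. So $m>k_1$, and in the same way $m\le n-k_2$. For $j\le m$, the entry $g_{mj}=g_{mm}\phi_j/\phi_m$ is negative if $j\le k_1$ and nonnegative otherwise. For $j\ge m$, the entry $g_{mj}=g_{mm}\psi_j/\psi_m$ is negative if $j>n-k_2$ and nonnegative otherwise. Hence \eqref{eq:vle} is an equality for $i=m$. It also applies to $i=m\pm1$, which gives $v_{m-1}\le r_{m-1}<r_m$ and $v_{m+1}\le r_{m+1}\le r_m$.
\end{proof}

It remains to evaluate these quantities for each $b$.

\section{The case $b=2$}\label{sec:two}

Put $\tau_\nu=\wtb_\nu-1$ for $\nu=1,2$. For $b=2$, the definitions and \eqref{eq:W} give
\begin{equation}\label{eq:lin}
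  \phi_i=1+\tau_1(i-1),\qquad \psi_i=1+\tau_2(n-i),\qquad W=\tau_1+\tau_2+(n-1)\tau_1\tau_2 .
\end{equation}

\subsection{Row sums of the inverse}

For equal corners, the following formula is \cite[Theorem 3.1]{KEA2}.

\begin{lemma}[Row Sums]\label{lem:rs}
Let $b=2$ and $W\ne0$. Then
\[
  \rho_i=\frac{(i-1)(n-i)}2+\frac{n(\phi_i+\psi_i)}{2W}.
\]
\end{lemma}

\begin{proof}
The vector with entries $w_i=(i-1)(n-i)/2$ satisfies $\wtT_nw=e-\frac n2(e_1+e_n)$. Multiply by $\wtT_n^{-1}$, whose first and last columns are $\psi/W$ and $\phi/W$.
\end{proof}

\subsection{The norm of the inverse}

\begin{theorem}[Exact Norm]\label{thm:two}
Let $b=2$, and let $\wtb_1,\wtb_2\in\mathbb R$ be such that $W\ne0$, with $\phi$, $\psi$, $W$ as in \eqref{eq:lin}. Then
\[
  k_\nu=\begin{cases}\big\lceil 1/(1-\wtb_\nu)\big\rceil&\text{for }\wtb_\nu\le\frac{n-2}{n-1},\\ 0&\text{otherwise,}\end{cases}
  \qquad K_\nu=k_\nu+\frac{\tau_\nu k_\nu(k_\nu-1)}2 ,
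\]
and
\[
  \nrm=\begin{cases}\max\{r_1,r_n,v_m\}&\text{if }k_1<m\le n-k_2,\\ \max\{r_1,r_n\}&\text{otherwise,}\end{cases}
\]
where
\begin{align*}
  r_1&=\frac{|n+\tau_2n(n-1)/2-2K_2|}{|W|},\qquad r_n=\frac{|n+\tau_1n(n-1)/2-2K_1|}{|W|},\\
  v_i&=\frac{(i-1)(n-i)}2+\frac{(n-4K_1)\psi_i+(n-4K_2)\phi_i}{2W},\\
  m&=\lceil\xi\rceil,\qquad \xi=\frac n2+\frac{\tau_1(n-4K_2)-\tau_2(n-4K_1)}{2W}.
\end{align*}
\end{theorem}

\begin{proof}
The inequality $1+\tau_\nu k\le0$ means $(1-\wtb_\nu)k\ge1$. This gives $k_\nu$, and $K_\nu$ is an arithmetic sum. The expressions for $r_1$, $r_n$ and $v_i$ follow from Lemma~\ref{lem:red}(i), \eqref{eq:v} and Lemma~\ref{lem:rs}. By Lemma~\ref{lem:red}(ii), the asserted value is at most $\nrm$. It is therefore correct if $\nrm=\max\{r_1,r_n\}$.

Otherwise, take $m_0$ from Lemma~\ref{lem:red}(iii). By \eqref{eq:lin}, $v_{i+1}-v_i=\xi-i$. Hence $m_0-1<\xi\le m_0$, that is, $m_0=m$. So $m\in I$ and $v_m=\nrm$.
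\end{proof}

\subsection{The subcase $\wtb_1=\wtb_2$}

Let $\wtb_1=\wtb_2=\wtb$. By \eqref{eq:lin}, $\wtT_n$ is singular exactly for $\wtb=1$ and $\wtb=\frac{n-3}{n-1}$. As in \cite{KEA2}, put
\[
  \gamma=\frac{2-\wtb}{1-\wtb}=1+\frac1{1-\wtb}.
\]
As $\wtb$ runs through $(-\infty,1)$, $\gamma$ increases from $1$ to $\infty$. The values $\wtb=0,\frac{n-3}{n-1},\frac{n-2}{n-1}$ correspond to $\gamma=2,\frac{n+1}2,n$. Let $N=\frac12\lfloor(n+1)^2/4\rfloor$. For $\gamma\ge1$, let $\vartheta=\gamma-\lfloor\gamma\rfloor$ and
\begin{gather*}
  E=2\sum_{1\le j\le\gamma}(\gamma-j)=\gamma(\gamma-1)+\vartheta(1-\vartheta),\\
  M=N-\frac{n\gamma}2+E,\qquad B=(\gamma-1)\left|\frac n2+\frac{E}{n+1-2\gamma}\right|.
\end{gather*}

\begin{theorem}[Equal Corners]\label{thm:equal}
The equation $B=M$ has exactly one root $\gamma_*$ in $(1,\frac{n+1}2)$. Put $\wtb_*=(\gamma_*-2)/(\gamma_*-1)$. If $b=2$, $\wtb_1=\wtb_2=\wtb$ and $\wtT_n$ is invertible, then
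\[
  \nrm=\begin{cases}
    N-\frac{n\gamma}2&\text{for }\wtb>1,\\[2pt]
    \frac{n(\gamma-1)}2&\text{for }\frac{n-2}{n-1}<\wtb<1,\\[2pt]
    B&\text{for }\wtb_*\le\wtb\le\frac{n-2}{n-1},\\[2pt]
    M&\text{for }\wtb\le\wtb_* .
  \end{cases}
\]
\end{theorem}

\begin{proof}
We have $\tau_1=\tau_2=-1/(\gamma-1)$, so $m=\lceil n/2\rceil$ in Theorem~\ref{thm:two}, $r_1=r_n$, and
\[
  \phi_j=\frac{\gamma-j}{\gamma-1},\qquad W=\frac{n+1-2\gamma}{(\gamma-1)^2},\qquad \frac{\phi_i+\psi_i}W=1-\gamma,\qquad \rho_i=\frac{i(n+1-i)}2-\frac{n\gamma}2 .
\]
In particular, $\rho_1=n(1-\gamma)/2$ and $\rho_m=N-n\gamma/2$.

\medskip\noindent$\bullet$ Case 1: $\wtb>\frac{n-2}{n-1}$. Here $k_1=k_2=0$, so the norm is $\max\{|\rho_1|,\rho_m\}$. If $\wtb>1$, then $\gamma<1$ and $0<\rho_1\le\rho_m$. If $\wtb<1$, then $\gamma>n$ and $\rho_m<0$. This gives the first two lines.

\medskip\noindent$\bullet$ Case 2: $\wtb\le\frac{n-2}{n-1}$. Here $1<\gamma\le n$, $k_\nu=\lceil\gamma\rceil-1$ and $2K_\nu=E/(\gamma-1)$. Therefore $r_1=|\rho_1-2K_2/W|=B$ and $v_m=\rho_m+E=M$. Moreover, $m\in I$ if and only if $\gamma\le\lceil n/2\rceil$. So the norm is $\max\{B,M\}$ for $\gamma\le\lceil n/2\rceil$, and $B$ for larger $\gamma$.

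On $(1,\frac{n+1}2)$ we have
\[
  B-M=\frac{(\gamma-1)E}{n+1-2\gamma}+(n\gamma-E)-\frac n2-N .
\]
On this interval, $E$ is positive, continuous and piecewise linear, with slope $2\lfloor\gamma\rfloor\in[2,n]$. So the first term is strictly increasing and the second is nondecreasing. The limits of $B-M$ at the endpoints are $n/2-N<0$ and $+\infty$. Thus $B-M$ changes sign once, from negative to positive, at a point $\gamma_*$.

It remains to check that $\gamma_*<\lceil n/2\rceil$. This is clear for odd $n$. For even $n$ and $\gamma=n/2$, we have $E=n(n-2)/4$ and $N=n(n+2)/8$, and dropping the first term gives $B-M>n(n-2)/8>0$.
\end{proof}

We now compare this with \cite[Theorem 3.4]{KEA2}. For $\wtb\le0$ and for $\wtb\ge\frac{n-2}{n-1}$, the proofs in \cite{KEA2} already evaluate the absolute row sums exactly. For $0<\wtb<\frac{n-3}{n-1}$ the bound given there is $\max\{-P,R\}$, and for $\frac{n-3}{n-1}<\wtb<\frac{n-2}{n-1}$ it is $\max\{P,Q\}$, where
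\begin{gather*}
  P=-(\gamma-1)\left(\frac n2+\frac{\gamma^2-1}{n+1-2\gamma}\right),\qquad R=\frac{(n+1)^2}8-\gamma\left(\frac{n+1}2-\gamma\right),\\
  Q=\frac{n(\gamma-1)}2+\frac{\gamma(n+1)^2}{16(2\gamma-n-1)}+\frac12 .
\end{gather*}
In these two ranges $2<\gamma<n$, and $\frac n2(n+1-2\gamma)+E=\sum_{j=1}^n|j-\gamma|>0$. It follows that
\[
  |P|-B=\frac{(\gamma-1)\big(\gamma-1-\vartheta(1-\vartheta)\big)}{|n+1-2\gamma|}>0,\qquad R-M\ge\frac\gamma2-\frac14>0 ,
\]
with $|P|=-P$ in the first range and $|P|=P$ in the second. So Theorem~\ref{thm:equal} is a strict improvement at every point of both ranges, and the difference is unbounded near $\wtb=\frac{n-3}{n-1}$.

The exact formula also identifies the common corner value that gives the smallest factor in \eqref{eq:fp}.

\begin{corollary}[Optimal Corner]
Let $b=2$ and $\wtb_1=\wtb_2=\wtb$, and let $t_*=0.1409\ldots$ be the real root of $24t^3-24t^2+10t-1$. For all sufficiently large $n$, the norm $\nrm$ has the unique minimizer $\wtb=\wtb_*$. As $n\to\infty$,
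\[
  \frac{\gamma_*}n\to t_*,\qquad \frac1{n^2}\min_{\wtb}\nrm\to\frac18-\frac{t_*}2+t_*^2=0.0743\ldots,
\]
whereas the infimum over $\wtb>1$ is $N-n/2\sim n^2/8$.
\end{corollary}

\begin{proof}
For $\gamma=tn$ with fixed $t\in(0,\frac12)$, we have $E=t^2n^2+O(n)$, and so
\[
  \frac{B-M}{n^2}\to\frac{24t^3-24t^2+10t-1}{8(1-2t)} .
\]
The cubic is strictly increasing, and $B-M$ increases with $\gamma$. Hence $\gamma_*/n\to t_*$, and $M(\gamma_*)/n^2$ has the stated limit.

For large $n$ we have $\gamma_*<n/4$. The slope $2\lfloor\gamma\rfloor-n/2$ of $M$ is then negative on $(1,\gamma_*]$, so $M(\gamma_*)<M(1)=N-n/2\le(n-1)^2/8$. On $[\gamma_*,\frac{n+1}2)$ the norm equals $B$, which is strictly increasing. For $\gamma>\frac{n+1}2$ the norm is at least $|\rho_1|>n(n-1)/4$. For $\wtb>1$ it equals $N-n\gamma/2$, where $\gamma$ ranges over $(-\infty,1)$.
\end{proof}

\section{The case $b>2$}\label{sec:big}

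Let $\lambda=\frac12(b+\sqrt{b^2-4})>1$, and for $\nu=1,2$ put
\[
  p_\nu=\frac{\lambda\wtb_\nu-1}{\lambda^2-1},\qquad q_\nu=1-p_\nu,\qquad F_\nu(k)=\frac{\lambda^k-1}{\lambda-1}\big(p_\nu+q_\nu\lambda^{1-k}\big).
\]
Solving the recurrences gives
\begin{equation}\label{eq:exp}
\begin{gathered}
  \phi_i=p_1\lambda^{i-1}+q_1\lambda^{1-i},\qquad \psi_i=p_2\lambda^{n-i}+q_2\lambda^{i-n},\\
  W=(\lambda-\lambda^{-1})\big(p_1p_2\lambda^{n-1}-q_1q_2\lambda^{1-n}\big).
\end{gathered}
\end{equation}
Thus $F_1(k)$ is the sum of the first $k$ entries of $\phi$, and $F_2(k)$ is the sum of the last $k$ entries of $\psi$.

\begin{theorem}[Exact Norm]\label{thm:big}
Let $b>2$, and let $\wtb_1,\wtb_2\in\mathbb R$ be such that $W\ne0$. Then
\[
  k_\nu=\begin{cases}\big\lceil\frac12\log_\lambda(-q_\nu/p_\nu)\big\rceil&\text{if }p_\nu\lambda^{2n-2}+q_\nu\le0,\\0&\text{otherwise,}\end{cases}
  \qquad K_\nu=F_\nu(k_\nu),
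\]
and
\[
  \nrm=\begin{cases}\max\{r_1,r_n,v_m\}&\text{if }X>0,\ Y>0\text{ and }k_1<m\le n-k_2,\\ \max\{r_1,r_n\}&\text{otherwise,}\end{cases}
\]
where, with $C_\nu=\wtb_\nu+1-b+2(b-2)K_\nu$,
\begin{align*}
  r_1&=\frac{|F_2(n)-2K_2|}{|W|},& r_n&=\frac{|F_1(n)-2K_1|}{|W|},\\
  X&=\frac{C_1p_2\lambda^{n-1}+C_2q_1}W,& Y&=\frac{C_2p_1\lambda^{n-1}+C_1q_2}W,\\
  v_i&=\frac{1-X\lambda^{1-i}-Y\lambda^{i-n}}{b-2},& m&=\left\lceil\frac n2+\frac12\log_\lambda\frac XY\right\rceil\quad(\text{for }X,Y>0).
\end{align*}
\end{theorem}

\begin{proof}
We have $\lambda^k\phi_{k+1}=p_1\lambda^{2k}+q_1=1+p_1(\lambda^{2k}-1)$. For $k\ge1$, this is nonpositive exactly when $p_1<0$ and $\lambda^{2k}\ge-q_1/p_1$; note that $-q_1/p_1>1$ if $p_1<0$. This gives $k_1$, and $k_2$ is found in the same way. Lemma~\ref{lem:red}(i) gives $r_1$ and $r_n$.

Multiplying $\wtT_ne=(b-2)e+(\wtb_1+1-b)e_1+(\wtb_2+1-b)e_n$ by $\wtT_n^{-1}$, we obtain
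\[
  (b-2)\rho_i=1-\frac{(\wtb_1+1-b)\psi_i+(\wtb_2+1-b)\phi_i}W .
\]
For equal corners this is \cite[(3.8)]{KEA1}. By \eqref{eq:v}, $(b-2)v_i=1-(C_1\psi_i+C_2\phi_i)/W$, and \eqref{eq:exp} turns this into the stated expression.

By Lemma~\ref{lem:red}(ii), the asserted value is at most $\nrm$, so it is correct if $\nrm=\max\{r_1,r_n\}$. Otherwise, take $m_0$ from Lemma~\ref{lem:red}(iii). Since
\[
  v_{i+1}-v_i=\frac{(\lambda-1)\lambda^{-i}}{b-2}\big(X-Y\lambda^{2i-n}\big),
\]
we get $Y\lambda^{2m_0-2-n}<X\le Y\lambda^{2m_0-n}$. As $\lambda>1$, this forces $Y>0$, then $X>0$, and then $m_0=m$. So $m\in I$ and $v_m=\nrm$.
\end{proof}

\section{The case $b\le-2$}\label{sec:neg}

This case reduces to the previous ones by the change of signs used in \cite{KEA1,KEA2}. Write $\wtT_n(b,\wtb_1,\wtb_2)$ for the matrix \eqref{eq:T}.

\begin{theorem}[Exact Norm]\label{thm:neg}
Let $b\le-2$ and let $\wtT_n$ be invertible. Then $\nrm$ is given by Theorem~\ref{thm:two} if $b=-2$, and by Theorem~\ref{thm:big} if $b<-2$, with $(b,\wtb_1,\wtb_2)$ replaced by $(-b,-\wtb_1,-\wtb_2)$.
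\end{theorem}

\begin{proof}
With $J=\mathrm{diag}((-1)^i)$, we have $J\,\wtT_n(b,\wtb_1,\wtb_2)\,J=-\wtT_n(-b,-\wtb_1,-\wtb_2)$. So corresponding entries of the two inverses have the same absolute value.
\end{proof}

\begin{corollary}
If $|b|\ge2$, $\wtb_1=\wtb_2$ and $\wtT_n$ is invertible, then $\nrm=\max\{r_1,r_{\lceil n/2\rceil}\}$.
\end{corollary}

\begin{proof}
By the last proof we may assume $b\ge2$. Equal corners give $r_1=r_n$, and they give $\xi=n/2$ in Theorem~\ref{thm:two} and $X=Y$ in Theorem~\ref{thm:big}. So whenever the term $v_m$ is present, $m=\lceil n/2\rceil$, and $v_m\le r_m$ by Lemma~\ref{lem:red}(ii).
\end{proof}

\section{The case $|b|<2$}\label{sec:osc}

The interior rows are no longer dominant, and we determine the norm only asymptotically. Write $b=2\cos\theta$ with $0<\theta<\pi$. There are phases $\omega_1,\omega_2$, independent of $n$, such that
\[
  \phi_j=H_1\sin(j\theta+\omega_1),\qquad \psi_{n+1-j}=H_2\sin(j\theta+\omega_2),\qquad H_\nu=\frac{\big(\wtb_\nu^2-b\,\wtb_\nu+1\big)^{1/2}}{\sin\theta}.
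\]
The amplitudes follow from the identity $\sin^2(x+\theta)-2\cos\theta\sin x\sin(x+\theta)+\sin^2x=\sin^2\theta$. Let $z^{(\nu)}_j=|\sin(j\theta+\omega_\nu)|$ for $j\ge1$. Denote the mean of this sequence by $\bar z_\nu$ and its supremum by $\hat z_\nu$, and put
\[
  \kappa=\max\{\bar z_1\hat z_2,\ \hat z_1\bar z_2\}.
\]
If $\theta/\pi$ is rational, the sequences are periodic, and $\kappa$ is found from one period. If $\theta/\pi$ is irrational, we use the following standard fact \cite[Section 6.5]{Walters}: the orbits of an irrational rotation of the circle are dense, and the averages of a continuous function along them converge to its mean value, uniformly in the starting point. It gives $\hat z_\nu=1$ and $\kappa=\bar z_\nu=2/\pi$.

\begin{theorem}[Asymptotic Norm]\label{thm:osc}
Fix $b$ with $|b|<2$. As $n\to\infty$,
\[
  \nrm=(1+o(1))\,\frac{\kappa H_1H_2\,n}{|\det\wtT_n|},
\]
uniformly over all $\wtb_1,\wtb_2\in\mathbb R$ for which $\wtT_n$ is invertible.
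\end{theorem}

\begin{proof}
Fix $\delta>0$. There is an integer $\ell$, depending only on $\theta$ and $\delta$, such that over any $\ell$ consecutive indices the average of $z^{(\nu)}$ is within $\delta$ of $\bar z_\nu$ and its maximum is at least $\hat z_\nu-\delta$. For rational $\theta/\pi$, take $\ell$ with $\ell\theta\in\pi\mathbb Z$. Otherwise use the fact above, noting that all orbit segments of length $\ell$ are rotations of one another. Cutting a sum into blocks of length $\ell$, we find
\[
  \Big|\sum_{j\le i}z^{(\nu)}_j-i\bar z_\nu\Big|\le\delta n+\ell\qquad(0\le i\le n).
\]
By \eqref{eq:g},
\[
  \frac{|W|\,r_i}{H_1H_2}=z^{(2)}_{n+1-i}\sum_{j\le i}z^{(1)}_j+z^{(1)}_i\sum_{j\le n-i}z^{(2)}_j .
\]
This differs by at most $2(\delta n+\ell)$ from
\[
  Z_i=i\,\bar z_1z^{(2)}_{n+1-i}+(n-i)\,\bar z_2z^{(1)}_i ,
\]
and $Z_i\le\kappa n$. Let $n\ge\ell$. Some $i\le\ell$ has $z^{(1)}_i\ge\hat z_1-\delta$, and then $Z_i\ge n\hat z_1\bar z_2-\delta n-\ell$. Likewise, some $i>n-\ell$ has $Z_i\ge n\bar z_1\hat z_2-\delta n-\ell$. Therefore
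\[
  \left|\frac{|W|\,\nrm}{H_1H_2}-\kappa n\right|\le3(\delta n+\ell).
\]
The mean of $\sin^2(j\theta+\omega_\nu)$ is $1/2$, so $\hat z_\nu\ge\bar z_\nu\ge1/2$ and $\kappa\ge1/4$. The relative error is thus at most $12(\delta+\ell/n)$. Since $\delta$ is arbitrary, \eqref{eq:W} completes the proof.
\end{proof}

The next statement shows that the dominance assumption in \eqref{eq:three} cannot be relaxed to any $|b|<2$. Its proof is in Appendix~\ref{app}.

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $b$ with $|b|<2$ there is a common corner value $\wtb$ such that, for all sufficiently large $n$, the matrix $A=\wtT_n$ is invertible and \eqref{eq:three} fails.
\end{proposition}

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab} compares Theorem~\ref{thm:equal} with the bound of \cite{KEA2}. The entries are evaluations of the formulas, rounded to three decimals.

\begin{table}[htbp]
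\centering
\caption{Exact norms and earlier upper bounds for $b=2$ and equal corners.}\label{tab}
\begin{tabular}{ccccrr}
\toprule
$n$&$\wtb$&$\gamma$&maximizing row&$\nrm$&bound of \cite{KEA2}\\
\midrule
10&$1/2$&3&1&12.400&13.200\\
10&$3/4$&5&1&100.000&116.000\\
10&$4/5$&6&1&125.000&150.000\\
10&$7/8$&9&1&42.286&51.429\\
100&$9/10$&11&50&835.000&840.625\\
100&$79/80$&81&1&4498.361&4847.099\\
\bottomrule
\end{tabular}
\end{table}

With unequal corners, the maximizing row can be away from both the ends and the middle. For $n=7$, $b=2$, $\wtb_1=-1$ and $\wtb_2=2$, Theorem~\ref{thm:two} gives $W=-13$, $K_1=1$, $K_2=0$, $m=\lceil\frac72+\frac{17}{26}\rceil=5$ and $\nrm=v_5=72/13$. Direct summation of \eqref{eq:g} confirms this:
\[
  13\,(r_1,\dots,r_7)=(28,\,27,\,55,\,70,\,72,\,61,\,37).
\]
For $n=5$, $b=5/2$, $\wtb_1=-4$ and $\wtb_2=2$, Theorem~\ref{thm:big} gives $\lambda=2$, $W=-72$, $X=35/36$, $Y=1/3$, $m=4$ and $\nrm=v_4=205/144$. Here direct summation gives
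\[
  288\,(r_1,\dots,r_5)=(124,\,272,\,388,\,410,\,349).
\]

\section{Conclusion}

For $|b|\ge2$ and arbitrary real corners, the infinity norm of the inverse of \eqref{eq:T}, when the inverse exists, is the largest of at most three explicit numbers. This gives the final form of the upper bounds in \cite{KEA1,KEA2} and extends them to unequal corners. The underlying identity also holds for nonsymmetric matrices of the form \eqref{eq:A} with variable coefficients. For fixed $|b|<2$ we have found the leading term of the norm as $n\to\infty$, but not a closed formula for finite $n$.

\begin{thebibliography}{99}

\bibitem{Dhillon} I.~S. Dhillon. Reliable computation of the condition number of a tridiagonal matrix in $O(n)$ time. \emph{SIAM J. Matrix Anal. Appl.}, 19:776--796, 1998.

\bibitem{Dow} M.~Dow. Explicit inverses of Toeplitz and associated matrices. \emph{ANZIAM J.}, 44(E):E185--E215, 2003.

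\bibitem{Hargreaves} G.~I. Hargreaves. Computing the condition number of tridiagonal and diagonal-plus-semiseparable matrices in linear time. \emph{SIAM J. Matrix Anal. Appl.}, 27:801--820, 2006.

\bibitem{Higham} N.~J. Higham. Efficient algorithms for computing the condition number of a tridiagonal matrix. \emph{SIAM J. Sci. Statist. Comput.}, 7:150--165, 1986.

\bibitem{KEA1} B.~Kurmanbek, Y.~Erlangga, and Y.~Amanbek. Explicit inverse of symmetric, tridiagonal near Toeplitz matrices with strictly diagonally dominant Toeplitz part. \emph{Special Matrices}, 2025, doi:10.1515/spma-2024-0032. Numbering as in arXiv:2406.01035.

\bibitem{KEA2} B.~Kurmanbek, Y.~Erlangga, and Y.~Amanbek. Explicit inverse of symmetric, tridiagonal near Toeplitz matrices Part II: with weakly diagonally dominant Toeplitz. arXiv:2407.07654, 2024.

\bibitem{Usmani} R.~A. Usmani. Inversion of a tridiagonal Jacobi matrix. \emph{Linear Algebra Appl.}, 212/213:413--414, 1994.

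\bibitem{Varah} J.~M. Varah. A lower bound for the smallest singular value of a matrix. \emph{Linear Algebra Appl.}, 11:3--5, 1975.

\bibitem{Walters} P.~Walters. \emph{An Introduction to Ergodic Theory}. Springer, New York, 1982.

\bibitem{YC} W.-C. Yueh and S.~S. Cheng. Explicit eigenvalues and inverses of tridiagonal Toeplitz matrices with four perturbed corners. \emph{ANZIAM J.}, 49:361--387, 2008.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:sharp}}\label{app}

Let $U_k=\sin((k+1)\theta)/\sin\theta$ for $k\in\mathbb Z$. No two consecutive $U_k$ vanish. For equal corners,
\[
  \phi_j=\psi_{n+1-j}=\wtb\,U_{j-2}-U_{j-3},\qquad W=\wtb^{\,2}U_{n-2}-2\wtb\,U_{n-3}+U_{n-4}.
\]
As $j$ and $n$ vary, these are countably many nonzero polynomials in $\wtb$. Choose $\wtb>1$ that is not a root of any of them. Then every $\wtT_n$ is invertible, and no entry of its inverse is zero.

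We have $|W|r_1=|W|r_n=(1+o(1))H_1\bar z_1n$. By Theorem~\ref{thm:osc},
\[
  \frac{\nrm}{r_1}\to H_1\hat z_1\ge\phi_2=\wtb>1 .
\]
So the first two terms in \eqref{eq:three} are smaller than the norm for large $n$.

Suppose that $(\wtT_n^{-1}s)_i=\nrm$ for some $i$. Then $g_{ij}g_{jj}>0$ for all $j$. By \eqref{eq:g}, the numbers $\psi_1,\dots,\psi_i$ have a common sign, and so do $\phi_i,\dots,\phi_n$. One of these two runs has more than $n/2$ terms. A step of length $\theta<\pi$ cannot pass over an interval of length $\pi$, so a run of $\sin(j\theta+\omega)$ with constant nonzero sign has at most $1+\pi/\theta$ terms. This is a contradiction for $n\ge2+2\pi/\theta$. Hence the third term in \eqref{eq:three} is also smaller than the norm. \qed

\end{document}
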